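\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\B{{\mathcal B}}
\def\D{{\mathcal D}}
\def\G{{\mathcal G}}
\def\P{{\mathcal P}}
\def\W{{\mathcal W}}
\def\X{{\mathcal X}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\supp}{supp}

\title{On recovering beliefs and law invariant risk measures from an inf-convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several agents share a risk, each using a law invariant convex risk measure under her own belief, and only the inf-convolution is observed. We determine what it reveals when the beliefs are distinct members of a family whose log-likelihood ratios are bounded and have no atoms. Suppose first that the induced divergences are finite on densities bounded away from zero and infinity. Then every agent, apart from those using the essential supremum, can always be recovered exactly if and only if the densities in the family satisfy no linear relation among their complex powers, nor its logarithmic limit. When such relations are present, each divergence is still determined up to a polynomial in finitely many power-logarithmic moments of the density, and $n$ agents outside this exceptional class cannot be replaced by fewer. For arbitrary law invariant convex risk measures, including coherent ones, we prove a version on the interior of the set of pricing measures, provided that it is nonempty and the joint range of the likelihood ratios is connected.
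\end{abstract}

\maketitle

\section{Introduction}

This paper applies the divergences that Lacker \cite{lacker} attached to law invariant risk measures to an inverse question in risk sharing: does a group reveal its members? We work on a nonatomic standard Borel probability space $(\Omega,\mathcal F,P)$, with the sign convention of \cite{lacker}. A \emph{risk measure} will always mean a law invariant, convex, nondecreasing and cash additive map $\rho:L^\infty\to\R$ with $\rho(0)=0$. Since $\rho$ sees only distributions, it can be evaluated under any other probability measure $\mu$. Writing $\rho_\mu$ for the result, the \emph{divergence} of $\rho$ is
\[
\alpha(\nu|\mu)=\sup_{X\in L^\infty}\left(\E^\nu[X]-\rho_\mu(X)\right).
\]
Entropic risk measures give multiples of the relative entropy $H$, optimized certainty equivalents give $f$-divergences, and coherent risk measures give divergences with values in $\{0,\infty\}$.

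This construction turns the reference measure into a variable, which is what one needs in order to compare agents who disagree. Let $\B$ be the set of probability measures $\mu$ with $\log(d\mu/dP)\in L^\infty$, and call its elements \emph{beliefs}. A \emph{market} is a finite list of agents $(\rho^j,\mu_j)$, each consisting of a risk measure and a belief. Its \emph{aggregate} is the inf-convolution
\[
R(X)=\inf\Big\{\sum_j\rho^j_{\mu_j}(X_j): X_j\in L^\infty,\ \sum_jX_j=X\Big\},
\]
whose convex conjugate is
\begin{equation}\label{eq:conjugate}
R^*(\nu)=\sum_j\alpha_j(\nu|\mu_j).
\end{equation}
Two markets are \emph{equivalent} if their aggregates are finite and differ by a constant. An outsider who only sees the price at which the group takes on each risk cannot tell equivalent markets apart.

Some information is obviously lost. Agents with a common belief merge into one, and an agent with $\rho=\esssup$ has no effect on $R$. A more serious obstruction is the pooling identity
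\begin{equation}\label{eq:pooling}
c_1H(\nu|\mu_1)+c_2H(\nu|\mu_2)=(c_1+c_2)H(\nu|\mu)+\text{const},
\end{equation}
in which $\mu$ is a normalized geometric mean of $\mu_1$ and $\mu_2$. It says that two entropic agents look like one, and it is an instance of Wilson's aggregation theorem \cite{wilson}. By \eqref{eq:conjugate}, our question is which other linear identities hold between divergences with different reference measures. The corresponding question for the chain rule was the subject of \cite{lacker}.

We show that there are very few such identities. Call a family of beliefs \emph{diffuse} if the log-likelihood ratio of any two distinct members has an atomless law. Call a risk measure \emph{full} if its divergence is finite on $\B\times\B$. Finitely many beliefs with densities $p_j=d\mu_j/dP$ are \emph{resonant} if there are constants $c_j$, not all zero, such that almost surely
\begin{equation}\label{eq:resonance}
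\sum_jc_jp_j^{\,z}=0\ \text{ for some }z\in\mathbb C\setminus\{0\},\qquad\text{or}\qquad \sum_jc_j=0\ \text{ and }\ \sum_jc_j\log p_j=\text{const}.
\end{equation}
Suppose that beliefs are drawn from a diffuse family without resonances. Then the aggregate of a market of full risk measures determines the number of agents, their beliefs and their risk measures, up to the two obvious losses above (Corollary \ref{co:unique}). Conversely, every resonance produces two different equivalent markets (Theorem \ref{th:exact}). No parametric form, differentiability or additive structure is assumed of the risk measures. The beliefs may all concern a single real random variable, however many agents there are. For example, the result applies to traders who agree that a return is hyperbolically distributed and disagree about its mean.

Resonances can conceal only a small class of agents. Call a \emph{Mellin polynomial} any real polynomial in the real and imaginary parts of finitely many integrals
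\[
\int\Big(\frac{d\nu}{d\mu}\Big)^{z}\Big(\log\frac{d\nu}{d\mu}\Big)^{k}d\mu,\qquad z\in\mathbb C,\ k\in\{0,1,\dots\}.
\]
Our main result, Theorem \ref{th:main}, shows that for full risk measures and diffuse beliefs each divergence is determined up to a Mellin polynomial. It follows that $n$ such agents whose divergences are not Mellin polynomials cannot be imitated by fewer than $n$ agents, whatever risk measures and beliefs in $\B$ the imitators use (Theorem \ref{th:number}). Among full optimized certainty equivalents the exceptional class is exact: an agent can be concealed if and only if her divergence is a Mellin polynomial (Proposition \ref{pr:oce}).

When the risk measures are not full, as with Expected Shortfall or an expectile, the aggregate carries information only about those $\nu$ with $R^*(\nu)<\infty$. Let $\D$ be the interior of this set in $\B$. If $\D$ is nonempty and the beliefs are diffuse, with likelihood ratios having a connected joint range, Theorem \ref{th:main} again determines each divergence on $\D$ up to a Mellin polynomial. It also identifies the belief of every agent whose removal would enlarge $\D$, this time with no exceptional class.

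The closest earlier results concern a single agent. Liebrich \cite{liebrich-unique} gave conditions under which a law invariant functional has only one reference measure, and Liebrich and Wang \cite{liebrich-wang} showed how to recover it. Their functionals are more general than ours, but an aggregate is typically not law invariant under any measure, so these results do not apply to it. Work on sharing risk with heterogeneous beliefs has concentrated on the existence and form of optimal allocations \cite{acciaio-svindland,embrechts,liebrich-sharing} and, under expected utility, on the representative agent \cite{wilson,gollier}. In consumer theory, Chiappori and Ekeland \cite{chiappori-ekeland} identify the members of an efficient group from its demand with the help of exclusion restrictions. Here law invariance takes the place of such restrictions.

The proof perturbs $\nu$ so as to change the law of $d\nu/d\mu_1$ while preserving the laws of all the other densities $d\nu/d\mu_j$. The perturbations are built from a determinant in a convolution algebra, and in a limit they show that only finitely many moments matter. The degree of the polynomial then comes from the differencing argument of the Darmois--Skitovich theorem \cite{kagan}. For smooth $f$-divergences and beliefs, the identities in question are abelian relations of a planar web with a one-parameter symmetry, and in that setting the appearance of exponential polynomials is known from Mar\'in, Pereira and Pirio \cite{marin}.

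Section \ref{se:divergences} describes the continuity that every divergence enjoys. Section \ref{se:main} states and proves the main theorem, Section \ref{se:consequences} derives the identification results, and Section \ref{se:examples} treats examples. One technical proof is deferred to the appendix.

\section{Divergences and profiles}\label{se:divergences}

We give $\B$ the topology of uniform convergence of densities. Let $\nu\ll\mu$, and let $q_Z$ be the quantile function of $Z=d\nu/d\mu$ under $\mu$. Risk measures have the Fatou property \cite{jouini}, and so \cite[Section 4.5]{follmer-schied} gives
\begin{equation}\label{eq:duality}
\rho_\mu(X)=\sup_{\nu\ll\mu}\left(\E^\nu[X]-\alpha(\nu|\mu)\right),\qquad \alpha(\nu|\mu)=\sup_{X\in L^\infty}\Big(\int_0^1q_Xq_Z\,ds-\rho(X)\Big).
\end{equation}
In particular $\alpha(\nu|\mu)$ depends only on the law of $Z$, and we also denote it by $\alpha(Z)$. As in Kusuoka's representation \cite{kusuoka}, it is convenient to encode this law by its tail averages. Set
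\[
S_Z(s)=\frac1{s(1-s)}\int_s^1(q_Z-1)\ge0,\qquad 0<s<1.
\]
The averages of $q_Z$ over $[s,1]$ and $[0,s]$ are $1+sS_Z(s)$ and $1-(1-s)S_Z(s)$. Hence $S_Z(1-)=\esssup Z-1$ and $S_Z(0+)=1-\essinf Z$, and $\inf S_Z>0$ unless $Z=1$. Moreover, $Z\mapsto S_Z(s)$ is convex and $2$-Lipschitz for the supremum norm. Integration by parts in \eqref{eq:duality} shows that, for densities $Z,Z',W$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:monotone}
S_{Z'}\le(1-\lambda)S_Z+\lambda S_W\quad\Longrightarrow\quad\alpha(Z')\le(1-\lambda)\alpha(Z)+\lambda\alpha(W).
\end{equation}

The values of $\alpha$ on $\B\times\B$ determine $\rho$. Indeed, take finite $\sigma$-fields $\mathcal F_k\uparrow\mathcal F$ and let $Z_k=(1-1/k)\E^\mu[Z|\mathcal F_k]+1/k$. Then $S_{Z_k}\le S_Z$ and $Z_k\to Z$ in $L^1$, so $\alpha(Z_k)\to\alpha(Z)$ by \eqref{eq:monotone} and lower semicontinuity.

\subsection{Profiles}
A divergence need not be weakly continuous in the law of $Z$, even on bounded sets, as $\alpha(Z)=\esssup Z-1$ shows. It becomes continuous once the range of $Z$ is recorded as well.

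\begin{definition}
A \emph{profile} is a triple $(\pi,a,b)$, where $\pi$ is a probability measure on a compact interval $[a,b]$ with $\int e^{-u}\pi(du)=1$. It is \emph{exact} if $a,b\in\supp\pi$. The space $\X$ of profiles carries weak convergence of $\pi$ together with convergence of $a$ and $b$. The \emph{profile of} $(\nu,\mu)\in\B\times\B$ is the exact profile in which $\pi$ is the law of $\log(d\nu/d\mu)$ under $\nu$.
\end{definition}

The law of $\log Z$ under $\mu$ is then $e^{-u}\pi(du)$, so we may regard $\alpha$ and $S$ as functions of exact profiles. These are dense in $\X$: add small atoms at $a$ and $b$, and translate slightly to restore the constraint.

Suppose that $\alpha(W)<\infty$ for some $W\ne1$, and define the \emph{gauge} of $\alpha$ by
\[
\gamma(Z)=\inf\{\kappa>0:S_Z\le\kappa S_W\text{ for some }W\text{ with }\alpha(W)<\infty\}.
\]
A convex combination of curves $S_W$ is the curve of the same combination of quantile functions. So \eqref{eq:monotone} gives, for $\lambda_1,\lambda_2\ge0$,
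\begin{equation}\label{eq:sublinear}
S_{Z'}\le\lambda_1S_{Z_1}+\lambda_2S_{Z_2}\quad\Longrightarrow\quad\gamma(Z')\le\lambda_1\gamma(Z_1)+\lambda_2\gamma(Z_2).
\end{equation}
Also $\gamma(1+\kappa(Z-1))=\kappa\gamma(Z)$ for $\kappa>0$, as long as the argument is nonnegative. The next lemma is proved in the appendix.

\begin{lemma}\label{le:continuity}
Let $\alpha$ and $\gamma$ be as above, and let $\mu\in\B$.
\begin{enumerate}
\item The map $\nu\mapsto\gamma(d\nu/d\mu)$ is convex and Lipschitz on $\B$. It is less than $1$ exactly on the interior of $\{\nu\in\B:\alpha(\nu|\mu)<\infty\}$.
\item The gauge extends continuously to $\X$, and $\gamma(\pi,a,b)$ is at least the gauge of the exact profile with law $\pi$. If the risk measure is full, then $\gamma<1$ on $\X$.
\item The divergence extends to a finite continuous function on $\{x\in\X:\gamma(x)<1\}$.
\end{enumerate}
\end{lemma}

\subsection{Mellin polynomials}
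An \emph{exponential polynomial} is a real function on $\R$ annihilated by a nonzero differential operator with constant coefficients. Equivalently, it is a real finite sum of terms $cu^ke^{zu}$ with $c,z\in\mathbb C$. In terms of profiles, a Mellin polynomial of degree at most $d$ is a function
\[
\Phi(\pi)=p\Big(\int f_1\,d\pi,\dots,\int f_n\,d\pi\Big),
\]
where $p$ is a real polynomial of degree at most $d$ and the $f_k$ are exponential polynomials. We also write $\Phi(\nu|\mu)$. The map $\nu\mapsto\Phi(\nu|\mu)$ is real analytic along every segment in $\B$. Hence two Mellin polynomials that agree on a nonempty open subset of $\B$ agree everywhere.

\section{Linear relations between divergences}\label{se:main}

By adding agents with $\rho=\esssup$, whose divergence vanishes on $\B\times\B$, we may give any two markets the same list of beliefs. So consider equivalent markets $(\rho^j,\mu_j)_{j\le N}$ and $(\tilde\rho^j,\mu_j)_{j\le N}$ with $N\ge2$, and with divergences $\alpha_j$ and $\tilde\alpha_j$. By \eqref{eq:conjugate}, there is a constant $c$ such that
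\begin{equation}\label{eq:relation}
\sum_j\alpha_j(\nu|\mu_j)=c+\sum_j\tilde\alpha_j(\nu|\mu_j),\qquad\nu\in\B.
\end{equation}
Recall that $\D$ is the interior of the convex set on which these sums are finite. We say that the beliefs are \emph{connected} if the law of $(\log(d\mu_j/d\mu_i))_{j\le N}$ has connected support. This does not depend on $i$.

\begin{theorem}\label{th:main}
Fix an index $i$, and assume one of the following.
\begin{enumerate}
\item[(A)] Every $\rho^j$ is full. Conditionally on some event of positive probability, $\log(d\mu_j/d\mu_i)$ has an atomless law for each $j\ne i$.
\item[(B)] The set $\D$ is nonempty, the beliefs are connected, and $\log(d\mu_j/d\mu_i)$ has an atomless law for each $j\ne i$.
\end{enumerate}
Then:
\begin{enumerate}
\item There is a Mellin polynomial $\Phi$ of degree at most $N-2$ such that
\[
\alpha_i(\nu|\mu_i)-\tilde\alpha_i(\nu|\mu_i)=\Phi(\nu|\mu_i),\qquad\nu\in\D.
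\]
\item Replacing $\rho^i$ by $\tilde\rho^i$ in the first market does not change $\D$.
\end{enumerate}
\end{theorem}

Under (A) we have $\D=\B$ and every $\tilde\rho^j$ is full, so (2) is trivial in that case. For the rest of the section we assume (A) or (B), with $i=1$. Let $\gamma_j$ and $\tilde\gamma_j$ be the gauges, which are defined because $\D\neq\emptyset$, and put $F_j=\alpha_j-\tilde\alpha_j$.

\subsection{Configurations}
Let $t_j=\log(d\mu_j/d\mu_1)$, so that $t_1=0$. Let $\theta$ be the law of $t=(t_1,\dots,t_N)$ under $\mu_1$, and let $T$ be its compact support. We also write $(u,t)$ for the coordinates on $\R\times T$, and we use the maximum norm. For a signed measure $m$ on $\R\times T$, let $\pi_j(m)$ be its image under $u-t_j$.

A \emph{configuration} $(m,K)$ consists of a compact set $K\subset\R\times T$ and a probability measure $m$ on $K$ such that $e^{-u}m$ has $t$-marginal $\theta$. Its profiles are
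\[
x_j(m,K)=\Big(\pi_j(m),\ \min_K(u-t_j),\ \max_K(u-t_j)\Big)\in\X,
\]
and we call the last two entries the $j$-th \emph{endpoints} of $K$. For $\nu\in\B$, let $m_\nu$ be the law of $(\log(d\nu/d\mu_1),t)$ under $\nu$, and let $K_\nu=\supp m_\nu$. Then $x_j(m_\nu,K_\nu)$ is the profile of $(\nu,\mu_j)$.

\begin{lemma}\label{le:configurations}
Let $(m,K)$ be a configuration with profiles $x_j$. There are $\nu_k\in\B$ such that the profile of $(\nu_k,\mu_j)$ converges to $x_j$ for every $j$. Moreover, $\max_j\gamma_j(x_j)<1$ if and only if $\max_j\tilde\gamma_j(x_j)<1$. In that case we call the configuration \emph{interior}, and
\begin{equation}\label{eq:identity}
\sum_jF_j(x_j)=c.
\end{equation}
\end{lemma}

\begin{proof}
Partition $T$ into finitely many Borel cells of diameter less than $1/k$. Since $\Omega$ is nonatomic, there is a random variable $V_k$ whose $\mu_1$-conditional law, given that $t$ lies in a cell, is the conditional law of $u$ given that cell under $e^{-u}m$. Then $(V_k,t)$ is almost surely within $1/k$ of $K$, and its law converges to $e^{-u}m$. Choose points $(u',t')\in K$ attaining the $2N$ endpoints. For each of them, reset $V_k=u'$ on an event of probability in $(0,1/k)$ on which $|t-t'|<1/k$, taking these events disjoint. The normalizations $\nu_k$ of $e^{V_k}\mu_1$ have the required profiles in the limit.

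Suppose that $\max_j\gamma_j(x_j)<1$, and fix $\nu_0\in\D$. The log-densities of the $\nu_k$ are uniformly bounded. By Lemma \ref{le:continuity} there is therefore $\lambda>0$ such that $\nu_k+\lambda(\nu_k-\nu_0)\in\D$ for all large $k$. Convexity gives
\[
\tilde\gamma_j(d\nu_k/d\mu_j)\le\frac{1+\lambda\tilde\gamma_j(d\nu_0/d\mu_j)}{1+\lambda}<1,
\]
and so $\tilde\gamma_j(x_j)<1$. The converse is symmetric. Finally, \eqref{eq:identity} follows from \eqref{eq:relation} by continuity.
\end{proof}

To perturb a configuration in both directions we need some spare mass. A \emph{frame} is a finite family of triples $(I_r,T_r,\theta_r)$ with the following properties. The $I_r$ are bounded open intervals whose union is an interval $(A,B)$, and the sets $T_r\subset T$ are compact. Each $\theta_r$ is a probability measure on $T_r$, with bounded density with respect to $\theta$, under which $t_2,\dots,t_N$ have atomless laws. The \emph{carrier} of the frame is $K=\bigcup_r\overline{I_r}\times T_r$. A measure $m$ is \emph{rich} if $(m,K)$ is a configuration and $m$ dominates a positive multiple of $\sum_r1_{I_r}(u)\,du\,\theta_r(dt)$.

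\begin{lemma}\label{le:frames}
Let $\nu\in\B$ and $\epsilon>0$. There is a frame whose carrier $K$ contains every $(u+v,t)$ with $(u,t)\in K_\nu$ and $|v|\le2\epsilon$, and for which $m_\nu$ is a weak limit of rich measures concentrated on $\{A<u<B\}$. Under (B) we can also arrange that each $T_r$ has diameter at most $2\epsilon$, and that the endpoints of $K$ are within $4\epsilon$ of those of $K_\nu$.
\end{lemma}

\begin{proof}
Let $a_j\le b_j$ be the endpoints of $K_\nu$. Under (A), take the single interval $(a_1-3\epsilon,b_1+3\epsilon)$, the set $T$, and the law of $t$ under $\mu_1$ conditioned on the given event.

Under (B), put $\underline u(t)=\max_j(a_j+t_j)$ and $\overline u(t)=\min_j(b_j+t_j)$. These functions are $1$-Lipschitz, $\underline u(t)\le u\le\overline u(t)$ on $K_\nu$, and $K_\nu$ projects onto $T$. Cover $T$ by finitely many open balls of radius $\epsilon$ with centers $t^r\in T$. Let $\theta_r$ be $\theta$ conditioned on the $r$-th ball, let $T_r$ be the intersection of $T$ with the closed ball, and set
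\[
I_r=\big(\underline u(t^r)-3\epsilon,\ \overline u(t^r)+3\epsilon\big).
\]
If two balls share a point of $T$, their intervals overlap. As $T$ is connected, $\bigcup_rI_r$ is an interval. The inclusion and the bounds follow from the Lipschitz property.

In either case let $n=e^{-u}m_\nu$. For small $\eta>0$, translate the measure $(1-\eta\sum_rd\theta_r/d\theta)\,n$ in the variable $u$, and add $\eta\sum_r\mathrm{Unif}(I_r)\otimes\theta_r$. Choose the translation so that the result $n_\eta$ satisfies $\int e^u\,dn_\eta=1$. The translation tends to $0$ with $\eta$, so the measures $e^un_\eta$ are as required.
\end{proof}

\subsection{Changes that other agents do not see}
Fix a frame. We first change the endpoints for agent $1$ alone.

\begin{lemma}\label{le:peaks}
For each $r$ there are $t^*\in T_r$ and $\delta_r>0$ with the following property. If a compact set contains $\{b\}\times T_r$ and $|\delta|\le\delta_r$, then adding the point $(b+\delta,t^*)$ to it does not change its $j$-th endpoints for any $j\ge2$.
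\end{lemma}

\begin{proof}
For $\theta_r$-almost every $t^*$ we have $\min_{T_r}t_j<t_j^*<\max_{T_r}t_j$ for all $j\ge2$. Let $\delta_r$ be the smallest of these gaps.
\end{proof}

Next we change the law. An \emph{$r$-perturbation} is a signed measure of total mass zero of the form
\[
h=\sum_kf_k(u)\,du\,\theta^k(dt),
\]
where the sum is finite, $f_k\in C_c^\infty(I_r)$, $\int e^{-u}f_k\,du=0$, and each $\theta^k$ is a probability measure with bounded density with respect to $\theta_r$. A \emph{perturbation} is a sum of $r$-perturbations over $r$. If $m$ is rich and $h$ is a perturbation, then $m+sh$ is rich for small $|s|$.

We identify $\pi_1(h)$ with its density, and we write $Q=\partial(\partial-1)$, where $\partial=d/du$. If $L$ is a nonzero operator with constant coefficients and $I$ is an interval, then $LC_c^\infty(I)$ consists of those functions in $C_c^\infty(I)$ that are orthogonal to the kernel of the adjoint $L^*$. This is seen by solving the differential equation from the left. In particular, $QC_c^\infty(I)$ consists of the functions orthogonal to $1$ and $e^{-u}$, and $\pi_1(h)\in QC_c^\infty(I_r)$ for every $r$-perturbation $h$.

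\begin{lemma}\label{le:perturbations}
Fix $r$. There is a nonzero differential operator $L_r$ with real constant coefficients such that the following hold for every $\sigma\in C_c^\infty(I_r)$.
\begin{enumerate}
\item For each $j\ge2$ and each small $\delta>0$, there are a probability density $k$ on $[-\delta,\delta]$ and an $r$-perturbation $h$ with $\pi_j(h)=0$ and $\pi_1(h)=Q(k*\sigma)$.
\item The function $L_rQ\sigma$ is a uniform limit of functions $\pi_1(h)$, where $h$ is an $r$-perturbation with $\pi_j(h)=0$ for all $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $t^0\in\supp\theta_r$ and let $\xi=t_j^0-t_j$. Since $\xi$ has no atoms, there is $v$ such that $\{-\delta<\xi<v\}$ and $\{v<\xi<\delta\}$ both have positive $\theta_r$-measure. Let $\theta^-$ and $\theta^+$ be the corresponding conditional measures, and let $p^\pm$ be the law of $\xi$ under $\theta^\pm$. The difference of the distribution functions of $p^-$ and $p^+$ is $Ck$, for some $C>0$ and some probability density $k$ on $[-\delta,\delta]$. With $f=(\partial-1)\sigma/C$, put
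\[
h=(p^-*f)\otimes\theta^+-(p^+*f)\otimes\theta^-.
\]
Then $\pi_j(h)$ is a translate of $p^-*f*p^+-p^+*f*p^-=0$, while $\pi_1(h)=(p^--p^+)*f=Q(k*\sigma)$.

(2) Whenever some $t_j-t_{j'}$ is not constant but has an atom, condition on that atom. Starting from $\theta_r$, finitely many such steps give a measure $\theta'$ under which every difference is constant or atomless. If $t_j-t_{j'}$ is constant, then $\pi_j(h)$ and $\pi_{j'}(h)$ are translates of each other for perturbations built from $\theta'$. After discarding and relabeling indices other than $1$, we may therefore work with $t_1,\dots,t_n$, all of whose differences are atomless.

Fix $t^0\in\supp\theta'$. Let $\theta^1,\dots,\theta^n$ be probability measures concentrated near $t^0$, with bounded densities with respect to $\theta'$, and let $p_{jk}$ be the law of $t_j^0-t_j$ under $\theta^k$. Compactly supported measures form a commutative algebra under convolution. In this algebra let $D=\det(p_{jk})$, and let $C_k$ be the cofactor of $p_{1k}$. Then
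\[
h=\sum_{k=1}^n(C_k*Q\sigma)\otimes\theta^k
\]
is an $r$-perturbation, and $\pi_j(h)$ is the translate by $-t_j^0$ of $\sum_kp_{jk}*C_k*Q\sigma$. By the cofactor expansion, this is $D*Q\sigma$ for $j=1$ and zero for $j\ge2$.

The uniform limits described in (2) form a closed linear space $\mathcal H$. Shrinking each $\theta^k$ to a point $t^k\in\supp\theta'$ near $t^0$, we find that $D*Q\sigma\in\mathcal H$ for
\[
D=\sum_\tau\operatorname{sgn}(\tau)\,\delta_{z(\tau)},\qquad z(\tau)=\sum_k\big(t^0_{\tau(k)}-t^k_{\tau(k)}\big),
\]
where $\tau$ runs over the permutations of $\{1,\dots,n\}$. Draw the $t^k$ independently from $\theta'$ conditioned on a small ball around $t^0$. For $\tau\ne\tau'$, the difference $z(\tau)-z(\tau')$ is a sum of independent variables, at least one of which is atomless. So the points $z(\tau)$ are almost surely distinct, and then $D\ne0$.

Enumerate these points as $z_0,\dots,z_M$, with $M=n!-1$. The divided differences $g\mapsto g[z_0,\dots,z_l]$, $0\le l\le M$, form a basis for the span of the evaluations at the $z_l$. After multiplying $D$ by a scalar, we can thus write
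\[
\int g\,dD=\sum_{l=0}^Md_l\,g[z_0,\dots,z_l],\qquad\max_l|d_l|=1.
\]
Let the ball shrink along a sequence for which $d$ converges to some $d^\infty\ne0$. This choice does not involve $\sigma$. We have $g[z_0,\dots,z_l]=g^{(l)}(\zeta)/l!$ for some $\zeta$ in the convex hull of the nodes, and the nodes tend to $0$. Applying this to $g(z)=Q\sigma(u-z)$ shows that $D*Q\sigma$ converges uniformly to $L_rQ\sigma$, where $L_r=\sum_ld_l^\infty(-\partial)^l/l!$.
\end{proof}

\begin{proposition}\label{pr:polynomial}
Let $K$ be the carrier of a frame. Among the measures $m$ for which $(m,K)$ is a configuration, let $\W$ be a convex, weakly open subset that contains a rich measure. Suppose that $(m,K)$ is interior for every $m\in\W$. Then there is a Mellin polynomial $\Phi$ of degree at most $N-2$ such that
\[
F_1(\pi_1(m),A,B)=\Phi(\pi_1(m))
\]
for all $m\in\W$ for which $\pi_1(m)$ has a density in $C_c^\infty(A,B)$.
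\end{proposition}

\begin{proof}
Write $F(\pi)=F_1(\pi,A,B)$, and let $\P$ be the convex set of all $\pi_1(m)$ with $m\in\W$ rich. If $\pi\in\P$, then $\pi+f\in\P$ for every $f\in QC_c^\infty(I_r)$ of sufficiently small supremum norm, since we can add $f\otimes\theta_r$ to $m$. Put $V=QC_c^\infty(A,B)$. A partition of unity gives $V=\sum_rQC_c^\infty(I_r)$. Hence $\P$ meets every finite-dimensional affine space with directions in $V$ in a relatively open set.

\emph{Step 1: only finitely many moments matter.} Let $h$ be an $r$-perturbation with $\pi_j(h)=0$ for all $j\ge2$. Comparing \eqref{eq:identity} at $m$ and at $m+sh$ shows that $F$ is locally constant along lines in $\P$ with direction $\pi_1(h)$. By convexity it is constant along them.

Now let $\pi\in\P$ and $\sigma\in C_c^\infty(I_r)$, and let $f_l\to L_rQ\sigma$ be directions of this kind, as provided by Lemma \ref{le:perturbations}(2). They are uniformly bounded, so $\pi+sf_l\in\P$ for $s$ in an interval around $0$ that does not depend on $l$. By continuity, $F(\pi+sL_rQ\sigma)=F(\pi)$ on that interval. Setting $L=\prod_rL_r$ and using a partition of unity, we conclude that $F$ is constant along all lines in $\P$ with direction in $LQC_c^\infty(A,B)$.

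Let $f_1,\dots,f_d$ be a basis of the kernel of $(LQ)^*$. These are exponential polynomials. Put $M\pi=(\int f_k\,d\pi)_{k\le d}$, and let $\P_0$ be a nonempty intersection of $\P$ with a coset of $V$. Two elements of $\P_0$ with the same image under $M$ differ by an element of $LQC_c^\infty(A,B)$. Thus $F=p\circ M$ on $\P_0$, for a function $p$ on $Y=M\P_0$. The set $Y$ is convex and open in a translate of $MV$, and a linear right inverse $MV\to V$ shows that $p$ is continuous.

\emph{Step 2: the dependence is polynomial.} Fix $j\ge2$. The vectors $M\pi_1(h)$, for perturbations $h$ with $\pi_j(h)=0$, form a subspace of $MV$. It is dense by Lemma \ref{le:perturbations}(1), so it is all of $MV$. Choose a linear map $H_j$ from $MV$ to these perturbations with $M\pi_1(H_jv)=v$.

Let $m\in\W$ be rich with $\pi_1(m)\in\P_0$, put $y=M\pi_1(m)$, and let $v_1,\dots,v_N\in MV$ be small. Starting at $m+H_2v_1$, take the iterated difference of \eqref{eq:identity} in the directions $H_2v_2,\dots,H_Nv_N$. For $j\ge2$, the $j$-th term is annihilated by the difference in direction $H_jv_j$. What remains is
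\[
\Delta_{v_2}\cdots\Delta_{v_N}\,p(y+v_1)=0,
\]
where $\Delta_vp(y)=p(y+v)-p(y)$. Dividing by the step sizes and passing to the limit, we see that all distributional derivatives of $p$ of order $N-1$ vanish near $y$. Since $Y$ is connected, $p$ is a polynomial of degree at most $N-2$.

\emph{Step 3: removing the spare mass.} Fix a rich $m^0\in\W$ and $\eta\in(0,1)$. As $m$ ranges over the measures in the statement, the laws $\pi_1((1-\eta)m+\eta m^0)$ lie in $\P$ and in a single coset of $V$. Hence $m\mapsto F(\pi_1((1-\eta)m+\eta m^0))$ is a polynomial of degree at most $N-2$ in $M\pi_1(m)$. Such functions of $m$ form a finite-dimensional space, which is closed under pointwise limits. Let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(1)}
Since $\D$ is connected and Mellin polynomials are analytic, it suffices to find $\Phi$ near a given $\nu\in\D$. Under (B), continuity of the gauges provides $\epsilon>0$ and a convex, weakly open neighborhood $\W$ of $m_\nu$ with the following property: a configuration $(m,K')$ is interior whenever $m\in\W$ and the endpoints of $K'$ are within $10\epsilon$ of those of $K_\nu$. Under (A) every configuration is interior, and any $\epsilon$ and $\W$ will do. Take the frame of Lemma \ref{le:frames} and the polynomial $\Phi$ of Proposition \ref{pr:polynomial}.

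Let $\nu'$ be so close to $\nu$ that $|\log(d\nu'/d\nu)|\le\epsilon$ and $m_{\nu'}\in\W$, and let $(\pi',a',b')$ be the profile of $(\nu',\mu_1)$. Convolve $m_{\nu'}$ in $u$ with a smooth probability density $k$ such that $\int e^{-u}k\,du=1$. If $k$ is supported close enough to $0$, Proposition \ref{pr:polynomial} applies to the result. Shrinking the support gives
\[
F_1(\pi',A,B)=\Phi(\pi').
\]

It remains to replace $(A,B)$ by $(a',b')$. Choose points $(a',t^-)$ and $(b',t^+)$ of $K_{\nu'}$, and let $T^\pm$ be sets $T_r$ of the frame that contain $t^\pm$. For $A\le a\le a'$ and $b'\le b\le B$, put
\[
K_{a,b}=K_{\nu'}\cup(\{a\}\times T^-)\cup(\{b\}\times T^+).
\]
Under (B) its endpoints are within $10\epsilon$ of those of $K_\nu$. So in both cases $(m_{\nu'},K_{a,b})$ is interior, and its first profile is $(\pi',a,b)$. By Lemma \ref{le:peaks}, adding one point changes this profile to $(\pi',a,b+\delta)$ and leaves all the other profiles unchanged. This is possible whenever $b+\delta\le B$ and $0\le\delta\le\delta_r$, where $\delta_r$ does not depend on $a$ or $b$. From \eqref{eq:identity} we get $F_1(\pi',a,b+\delta)=F_1(\pi',a,b)$. The same argument lowers $a$. After finitely many steps,
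\[
F_1(\pi',a',b')=F_1(\pi',A,B)=\Phi(\pi'). \qquad\qed
\]

\subsection{Proof of Theorem \ref{th:main}(2)}
Assume (B). After the replacement, $\D$ becomes the convex set $\G$ of all $\nu\in\B$ at which $\tilde\gamma_1,\gamma_2,\dots,\gamma_N$ are less than $1$. Clearly $\D\subset\G$. If the inclusion is strict, then by continuity along a segment there is $\nu\in\G$ with $\gamma_1(d\nu/d\mu_1)=1$. We derive a contradiction.

\emph{Step 1: a rich boundary configuration.} For small $\epsilon$, take the frame of Lemma \ref{le:frames} and a rich $m$ close to $m_\nu$ and concentrated on $\{A<u<B\}$. Apply Lemma \ref{le:peaks} to rectangles of the frame that reach $A$ and $B$. This enlarges $K$ to a set $\widehat K$ by two points with $u=A-\delta$ and $u=B+\delta$, where we take $0<\delta<\min(\epsilon,\min_r\delta_r/2)$. As $\epsilon\to0$ and $m\to m_\nu$, the profiles of $(m,\widehat K)$ converge to those of $\nu$. Hence $\kappa=1/\gamma_1(x_1(m,\widehat K))$ tends to $1$.

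Apply the map $u\mapsto\log(1+\kappa(e^u-1))$ to the frame, to $\widehat K$, and to the measure $e^{-u}m$. On bounded sets this map converges to the identity in $C^1$. It carries frames to frames and rich measures to rich measures, and it multiplies $\gamma_1$ by $\kappa$. For small $\epsilon$ it at most doubles the heights of the two added points. Keeping the same notation for the images, we have arranged that
\[
\gamma_1(x_1(m,\widehat K))=1,\qquad x_j(m,\widehat K)=x_j(m,K)\quad(j\ge2),
\]
and that $\tilde\gamma_1,\gamma_2,\dots,\gamma_N$ are less than $1$ at $(m,\widehat K)$. This configuration is not interior. By Lemma \ref{le:configurations}, there is $j\ge2$ with
\begin{equation}\label{eq:violated}
\tilde\gamma_j(x_j(m,K))\ge1.
\end{equation}

\emph{Step 2: room at the ends.} The profile $x_1(m,K)$ is exact, because $m$ is rich. Let $Z$ be a density with this profile. Lemma \ref{le:continuity}(2) gives $\gamma_1(Z)\le1$. Given $\eta>0$, every exact profile $y$ close enough to $x_1(m,\widehat K)$ satisfies $S_y\le(1+\eta)S_W$ for some $W$ with $\alpha_1(W)<\infty$. The first endpoints of $\widehat K$ lie strictly outside $[A,B]$. For suitable $\eta$ and $y$ we therefore have $S_W(0+)>S_Z(0+)$ and $S_W(1-)>S_Z(1-)$. So there are $c_1>0$ and a compact interval $J\subset(0,1)$ with $S_W\ge S_Z+c_1$ outside $J$.

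\emph{Step 3: a contraction that agent $j$ does not see.} The set $\{\log q_Z(s):s\in J\}$ is relatively compact in $(A,B)$. Apply Lemma \ref{le:perturbations}(1) to a suitable nonpositive test function for each $r$, and add the results. This gives a perturbation $h$ with $\pi_j(h)=0$ and $\pi_1(h)=Q\sigma$, where $\sigma\le0$ everywhere and $\sigma$ is bounded away from zero on that set. Scale $h$ so that $m+h$ is rich and $\gamma_2,\dots,\gamma_N$ remain less than $1$ at $(m+h,K)$. Let $Z'$ be a density with profile $x_1(m+h,K)$. Integrating by parts,
\[
\E(Z'-e^v)^+-\E(Z-e^v)^+=\int_v^\infty(1-e^{v-u})\,Q\sigma(u)\,du=\sigma(v).
\]
Recall that $\int_s^1q_Z=\min_z\{(1-s)z+\E(Z-z)^+\}$, with the minimum attained at $z=q_Z(s)$. Hence $S_{Z'}\le S_Z$ everywhere, and $S_{Z'}\le S_Z-c_2$ on $J$ for some $c_2>0$. Since $S_Z$ is bounded, Step 2 shows that for small $\lambda>0$ there is $c_3>0$ with
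\[
(1+c_3)S_{Z'}\le(1-\lambda)S_Z+\lambda S_W.
\]
By \eqref{eq:sublinear}, $\gamma_1(Z')<1$. Thus $(m+h,K)$ is interior. But $x_j(m+h,K)=x_j(m,K)$, which contradicts \eqref{eq:violated}. \qed

\section{Identification of markets}\label{se:consequences}

Our examples of equivalent markets will consist of optimized certainty equivalents. Call $\psi$ a \emph{generator} if it is convex and finite on $(0,\infty)$, with $\psi(1)=0$ and $\psi(x)/x\to\infty$ as $x\to\infty$. Set $\psi(0)=\psi(0+)$. The risk measure $\inf_{a\in\R}(\E[\psi^*(X+a)]-a)$, where $\psi^*(y)=\sup_{x\ge0}(xy-\psi(x))$, has divergence $D_\psi(\nu|\mu)=\int\psi(d\nu/d\mu)\,d\mu$, and it is continuous along bounded decreasing sequences \cite[Section 5.2]{lacker}. It is clearly full.

\begin{lemma}\label{le:pointwise}
Consider two markets of such agents, with generators $\psi_j$ and $\tilde\psi_k$, and with beliefs having densities $p_j$ and $\tilde p_k$. They are equivalent if there are $Y\in L^\infty$ and $b\in\R$ such that, almost surely,
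\[
\sum_jp_j\psi_j(x/p_j)=\sum_k\tilde p_k\tilde\psi_k(x/\tilde p_k)+Y+bx\qquad\text{for all }x>0.
\]
\end{lemma}

\begin{proof}
The identity extends to $x=0$ by taking limits. Substituting $x=d\nu/dP$ and integrating shows that the conjugates \eqref{eq:conjugate} differ by a constant on all $\nu\ll P$. They are finite at $P$, so the aggregates are finite. If $X_n\downarrow X$, we can assign $X_n-X$ to one agent, so the aggregates are continuous along bounded decreasing sequences. They are therefore determined by their conjugates on $\{\nu\ll P\}$ \cite[Sections 4.2--4.3]{follmer-schied}.
\end{proof}

\subsection{Exact identification}

\begin{theorem}\label{th:exact}
Let $\mu_1,\dots,\mu_N$ be distinct beliefs that form a diffuse family.
\begin{enumerate}
\item Suppose they are not resonant, and consider two equivalent markets with these beliefs. If every $\rho^j$ is full, then $\rho^j=\tilde\rho^j$ for all $j$. If instead the beliefs are connected and $\D\ne\emptyset$, then each $\alpha_j(\cdot|\mu_j)-\tilde\alpha_j(\cdot|\mu_j)$ is constant on $\D$.
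\item If they are resonant, there are two equivalent markets of full risk measures with these beliefs such that $\rho^j\ne\tilde\rho^j$ for some $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The case $N=1$ is immediate. Otherwise, Theorem \ref{th:main} gives Mellin polynomials $\Phi_j$ that agree with $\alpha_j-\tilde\alpha_j$ on $\D$. The identity $\sum_j\Phi_j(\nu|\mu_j)=c$ extends to $\B$ by analyticity. By the approximation in Lemma \ref{le:configurations}, we then have $\sum_j\Phi_j(\pi_j(m))=c$ for every configuration $(m,K)$.

Suppose that $m$ dominates a positive multiple of $1_{(-1,1)}(u)\,du\,\theta(dt)$, as a suitable product measure does. The derivative of $\Phi_j$ at $\pi_j(m)$ is integration against some exponential polynomial $f_j$. Put $G_j=f_j'+f_j$. We may differentiate the identity in the direction
\[
(\partial-1)\sigma(u)\,w(t)\,du\,\theta(dt),
\]
where $\sigma\in C_c^\infty(-1,1)$, $w$ is bounded, and $\int\sigma\,du\int w\,d\theta=0$. This shows that $\sum_jG_j(u-t_j)$ is orthogonal to all such products $\sigma w$. It is therefore constant on $(-1,1)\times T$, and by analyticity on $\R\times T$.

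Write $G_j(v)=\sum_zP_{j,z}(v)e^{-zv}$ with polynomials $P_{j,z}$. For $z\ne0$ we get $\sum_jP_{j,z}(u-t_j)e^{zt_j}=0$. Unless all $P_{j,z}$ vanish, the coefficient of the highest power of $u$ gives a resonance of the first kind in \eqref{eq:resonance}. For $z=0$, the sum $\sum_jP_{j,0}(u-t_j)$ is constant. If the largest degree is $d\ge1$, differentiating $d-1$ times in $u$ gives a resonance of the second kind. Hence every $G_j$ is constant, and $f_j$ is a combination of $1$ and $e^{-u}$.

It follows that the derivative of $\Phi_j\circ\pi_j$ at $m$ vanishes in the direction of any other configuration $m'$. Every point of the segment $[m,m')$ has the domination property assumed of $m$, so $\Phi_j(\pi_j(m'))=\Phi_j(\pi_j(m))$. Thus $\Phi_j$ is constant. In the full case the constant is zero, as one sees at $\nu=\mu_j$. Then $\alpha_j=\tilde\alpha_j$ on $\B\times\B$, and so $\rho^j=\tilde\rho^j$.

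(2) For a resonance of the first kind, scale the $c_j$ so that one of them equals $1$, and let $G_j(v)=\operatorname{Re}(c_je^{-zv})$. For one of the second kind, take the $c_j$ real and let $G_j(v)=c_jv$. In both cases some $G_j$ is not constant, while $\sum_jG_j(\log(x/p_j))$ is a constant that depends on neither $x$ nor $\omega$. Define $\phi_j$ by $\phi_j(1)=0$ and $\phi_j'=G_j\circ\log$, and choose $\psi$ with $\psi(1)=0$ and $\psi''=1+\sum_j|\phi_j''|$. By Lemma \ref{le:pointwise}, the market with generators $\psi+\phi_j$ is equivalent to the one in which every generator is $\psi$. Some $\phi_j$ is not affine, so the corresponding risk measures differ.
\end{proof}

Applying part (1) to the union of two lists of beliefs gives a unique factorization theorem, in which the beliefs are no longer known in advance.

\begin{corollary}\label{co:unique}
Let $\mathcal M\subset\B$ be a diffuse family with no resonant finite subset. Consider two equivalent markets, each having distinct beliefs from $\mathcal M$ and no agent with $\rho=\esssup$. If the risk measures of one market are full, then the markets coincide up to the order of the agents.
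\end{corollary}

\subsection{The number of agents}
The next result assumes nothing about resonances, and it allows the second market arbitrary beliefs in $\B$.

\begin{theorem}\label{th:number}
Suppose a market has $n$ agents with full risk measures, whose beliefs are distinct and form a diffuse family. If none of their divergences agrees with a Mellin polynomial on $\B\times\B$, then every equivalent market has at least $n$ agents.
\end{theorem}

\begin{proof}
Let $\mu_1,\dots,\mu_n$ and $\lambda_1,\dots,\lambda_k$ be the beliefs in the two markets. Let $A_{ij}$ be the event that $\log(d\lambda_j/d\mu_i)$ equals one of the atoms of its law. If the complement of $\bigcup_jA_{ij}$ had positive probability, it would verify (A) for the index $i$ in the combined list of $n+k$ beliefs. In that list $\tilde\alpha_i=0$, so $\alpha_i$ would be a Mellin polynomial. Thus $\sum_jP(A_{ij})\ge1$ for each $i$.

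For $i\ne i'$, the variable $\log(d\mu_i/d\mu_{i'})$ takes only countably many values on $A_{ij}\cap A_{i'j}$, so this intersection is null. Thus $\sum_iP(A_{ij})\le1$ for each $j$. Summing gives $n\le k$.
\end{proof}

\section{Examples}\label{se:examples}

\subsection{Families of beliefs}
Let $\Omega=\R$, and for $a\in\R$ let $\mu_a$ be the hyperbolic distribution with density proportional to $e^{-r_a(x)}$, where $r_a(x)=\sqrt{1+(x-a)^2}$. Take $P=\mu_0$. For $a\ne b$, the function $r_a-r_b$ is bounded, continuous and strictly monotone. So the family is diffuse, and its finite subfamilies are connected.

It has no resonances. Suppose that $\sum_jc_je^{-zr_{a_j}}=0$ with distinct $a_j$ and $z\ne0$. Continue this identity analytically along a loop that encloses the branch point $a_k+\sqrt{-1}$ and no other. Only $r_{a_k}$ changes sign, so $c_k(e^{zr_{a_k}}-e^{-zr_{a_k}})=0$ and $c_k=0$. The logarithmic case is the same. Hence Corollary \ref{co:unique} applies to this family. In contrast, three members of a one-parameter exponential family, or of a segment in $\B$, are always resonant.

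\begin{remark}
Some restriction on atoms is needed to identify beliefs. Let two agents have the same generator and beliefs $\mu_1\neq\mu_2$. By Lyapunov's convexity theorem there is an event $C$ with $\mu_1(C)=\mu_2(C)$ such that the beliefs differ both on $C$ and off $C$. Exchanging their restrictions to $C$ produces two new beliefs and, by Lemma \ref{le:pointwise}, an equivalent market.
\end{remark}

\subsection{Optimized certainty equivalents}
Say that a full risk measure $\rho$ \emph{can be concealed} if there are two equivalent markets of full risk measures, with distinct beliefs $\mu_1,\dots,\mu_N$ forming a diffuse family, such that $\rho^1=\rho$ and $\tilde\rho^1=\esssup$.

\begin{proposition}\label{pr:oce}
The optimized certainty equivalent with generator $\psi$ can be concealed if and only if $u\mapsto\psi(e^u)$ is an exponential polynomial, or equivalently $D_\psi$ is a Mellin polynomial.
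\end{proposition}

\begin{proof}
If it can be concealed, then $D_\psi$ is a Mellin polynomial by Theorem \ref{th:main}. Suppose this is so. Then $\int\psi(e^u)e^{-u}\pi(du)$ depends only on the integrals of the functions in a finite-dimensional space $E$ of exponential polynomials, which we may take to contain $1$ and $e^{-u}$. If $f\in C_c^\infty(\R)$ is orthogonal to $E$, we can add a small multiple of $f$ to a law $\pi$ whose density is bounded below on $\supp f$. This shows that $f$ is orthogonal to $\psi(e^u)e^{-u}$. Hence $\psi(e^u)e^{-u}\in E$.

Conversely, suppose $\psi(e^u)$ is an exponential polynomial. Then so is $G(u)=\psi'(e^u)$, and the translates of $G'$ span a space $E_0$ of finite dimension $d\ge1$. By analyticity we can choose $\tau\in\R^{d+2}$ such that any $d$ of the functions $G'(\cdot-\tau_j)$ are linearly independent. At this point the map
\[
\R^{d+2}\ni\tau\mapsto\sum_j\big(G(\cdot-\tau_j)-G\big)\in E_0
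\]
is a submersion, and the kernel of its differential projects bijectively onto any two coordinates. The kernel therefore contains a vector with distinct nonzero entries. So the level set contains a smooth arc along which all $\tau_j$ and all $\tau_i-\tau_j$ with $i\neq j$ are strictly monotone.

Parametrize this arc by a uniform random variable on $\Omega$, and put $w_j=\E[e^{\tau_j}]$. Adding a common constant to the $\tau_j$, we may assume $w_1=1$. Define
\[
p_j=e^{\tau_j}/w_j,\qquad\psi_j(x)=w_j\big(\psi(x/w_j)-\psi(1/w_j)\big).
\]
Then $\psi_1=\psi$, and the beliefs $p_jP$ together with $P$ form a diffuse family. The derivative of $\sum_jp_j\psi_j(x/p_j)$ in $x$ is $\sum_jG(\log x-\tau_j)$, which is deterministic. Hence the sum equals $\psi_0(x)+Y$ for a generator $\psi_0$ and some $Y\in L^\infty$. By Lemma \ref{le:pointwise}, these $d+2$ agents are equivalent to one agent with belief $P$.
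\end{proof}

\subsection{Shortfall risk measures}
Let $\rho(X)=\inf\{a\in\R:\E[\ell(X-a)]\le1\}$. If $\ell(x)=((1+x)^+)^q$ with $q>1$, H\"older's inequality gives $\alpha(Z)=\|Z\|_p-1$, where $1/p+1/q=1$. Along the laws $(1-s)\delta_0+s\pi$ with $\pi\ne\delta_0$, this divergence equals $(1+Cs)^{1/p}-1$ for some $C>0$, whereas a Mellin polynomial is a polynomial in $s$. So these risk measures cannot be concealed, and Theorem \ref{th:number} applies to them.

Next let $\ell(x)=\max(e^{ax},e^{bx})$ with $0<a<b$. This is a log-subadditive loss function in the sense of \cite[Section 5.1]{lacker}. The risk measure dominates an entropic one, so it is full. Since $\ell(x)\ge1+bx^+-ax^-$, we have $\alpha(Z)=0$ whenever $\esssup Z\le(b/a)\essinf Z$. More generally, consider all full risk measures whose divergence vanishes for $Z$ uniformly close to $1$. A Mellin polynomial with this property is zero. By Theorem \ref{th:main}, markets of such agents with distinct beliefs from a diffuse family are identified exactly within this class, even when the beliefs are resonant.

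\subsection{Coherent risk measures}
If $\rho^j$ is coherent, then $\alpha_j(\cdot|\mu_j)$ is zero on a convex set of pricing measures and infinite elsewhere. For a market of coherent agents, $\D$ is the interior in $\B$ of the intersection of these sets. In any market, call an agent \emph{binding} if removing her strictly enlarges $\D$.

\begin{corollary}
Consider two equivalent markets, each with distinct beliefs, such that $\D\ne\emptyset$. Suppose that their beliefs together form a diffuse and connected family. Then the belief of every binding agent in one market is held in the other market by an agent whose risk measure is not full.
\end{corollary}

\begin{proof}
Otherwise $\tilde\rho^i$ is full, where we set $\tilde\rho^i=\esssup$ if the belief is absent. Replacing $\rho^i$ by $\tilde\rho^i$ then has the same effect on $\D$ as removing the agent. This contradicts Theorem \ref{th:main}(2).
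\end{proof}

In particular, under these assumptions, markets of coherent agents all of whom are binding can be equivalent only if they have the same beliefs.

\appendix

\section{Proof of Lemma \ref{le:continuity}}

Fix $W_0\ne1$ with $\alpha(W_0)<\infty$, and put $C=1/\inf S_{W_0}$. For bounded densities $Z$ and $Z'$, \eqref{eq:sublinear} gives
\begin{equation}\label{eq:lipschitz}
\gamma(Z')\le\gamma(Z)+C\sup(S_{Z'}-S_Z)^+.
\end{equation}
Together with \eqref{eq:sublinear} and the properties of $Z\mapsto S_Z$, this shows that $\gamma$ is finite, convex and Lipschitz. If $\gamma(Z)<1$, the same holds near $Z$, and $\alpha$ is finite there by \eqref{eq:monotone}. Conversely, at an interior point we have $\alpha(1+\kappa(Z-1))<\infty$ for some $\kappa>1$, so $\gamma(Z)\le1/\kappa$. This proves (1).

The other parts rest on a comparison. Let $x=(\pi,a,b)\in\X$ and $\eta>0$, and let $S_\pi$ be the curve of the exact profile with law $\pi$. We claim that every exact profile $y$ close enough to $x$ satisfies
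\begin{equation}\label{eq:comparison}
S_\pi\le S_y+\eta,\qquad\text{and}\qquad S_{y'}\le S_y+\eta\ \text{ for all exact }y'\text{ near }x,
\end{equation}
where the last neighborhood may depend on $y$.

We check this on $[1/2,1)$; the argument on $(0,1/2]$ is symmetric. Let $A_y(s)=1+sS_y(s)$ be the upper tail average, and define $A_\pi$ likewise. These functions are nondecreasing. As $y\to x$, we have $A_y\to A_\pi$ locally uniformly on $[1/2,1)$, and $A_y(1-)\to e^b$. Since $A_\pi$ is bounded, monotonicity gives $A_y\ge A_\pi-\eta/4$ on all of $[1/2,1)$ for $y$ close to $x$. For such $y$ we may also assume that $A_y\ge e^b-\eta/4$ on some interval $[s_y,1)$. If $y'$ is close enough to $x$, then $A_{y'}\le A_\pi+\eta/4$ on $[1/2,s_y]$, and $A_{y'}\le e^b+\eta/4$ everywhere. Hence $A_{y'}\le A_y+\eta/2$, and dividing by $s\ge1/2$ proves \eqref{eq:comparison}.

By \eqref{eq:lipschitz} and \eqref{eq:comparison}, $\limsup_{y'\to x}\gamma(y')\le\gamma(y)+C\eta$ for all exact $y$ close to $x$. So $\gamma$ has a finite limit at every point of $\X$, and it extends continuously. The first inequality in \eqref{eq:comparison} gives the lower bound in (2). All exact profiles near $x$ are dominated in convex order by a single strictly positive two-valued density. In the full case that density has gauge less than $1$, by (1). This proves (2).

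Finally, suppose that $\gamma(x)<\kappa_0<1$, and choose $\eta>0$ with $\kappa:=\kappa_0+C\eta<1$. Take $y$ as in \eqref{eq:comparison} with $S_y\le\kappa_0S_{W_1}$ and $\alpha(W_1)<\infty$. All exact $y'$ near $x$ then satisfy
\[
S_{y'}\le\kappa_0S_{W_1}+C\eta S_{W_0}=\kappa S_W,
\]
for a fixed $W\ne1$ with $\alpha(W)<\infty$. For two such profiles $y'$ and $y''$, put
\[
\lambda=\frac{\sup(S_{y'}-S_{y''})^+}{(1-\kappa)\inf S_W}.
\]
If $\lambda\le1$, then $S_{y'}\le(1-\lambda)S_{y''}+\lambda S_W$, and \eqref{eq:monotone} gives $\alpha(y')\le\alpha(y'')+\lambda\alpha(W)$. If $\lambda>1$, the same bound holds because $\alpha(y')\le\alpha(W)$. Thus $\alpha$ satisfies an estimate of the form \eqref{eq:lipschitz} near $x$. As before, it has a finite limit at $x$, which proves (3). \qed

\end{document}
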